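# Covariance Steering with Hilbert–Schmidt or Bures–Wasserstein Terminal Cost Has No Closed Form for Generic Data in Dimension Two or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the terminal covariance is prescribed, continuous-time linear quadratic covariance steering with matched noise and input channels is solved by matrix square roots. Sial and Halder replaced the terminal constraint by a Hilbert–Schmidt cost and proposed a recursion. We prove that no finite formula of the former kind can replace it. For every uniformly controllable system with $n\ge2$ states and almost every pair of covariances, the optimal controller cannot be obtained from the covariances and the Hamiltonian state transition matrix by arithmetic, radicals, and eigenvalue problems of order below the algebraic degree $\mu_n$. The reason is that the Galois group is the full symmetric group. We give an explicit formula for $\mu_n$, and show that $\mu_2=11$, $\mu_3=49$ and $\mu_n=2^{\Theta(n^2)}$. The Bures–Wasserstein terminal cost has exactly the same degree and group. Every positive definite quadratic cost in the covariance error also has full symmetric group, of degree greater than $2^n$.

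## I. Introduction

This paper concerns the exact solvability of the linear quadratic (LQ) covariance steering problem

$$
\begin{aligned}
&\min_{K}\ \ \phi(\Sigma_1)+\int_{t_0}^{t_1}\mathbb E\left(\|u_t\|_2^2+x_t^\top Q_tx_t\right)\mathrm dt,\\
&\mathrm dx_t=A_tx_t\,\mathrm dt+B_tu_t\,\mathrm dt+B_t\,\mathrm dw_t,\qquad u_t=K_tx_t,\qquad x_{t_0}\sim\mathcal N(0,\Sigma_0).
\end{aligned}\tag{1}
$$

Here $x_t\in\mathbb R^n$, the gain $K_t$ is continuous, and $\Sigma_1$ is the covariance of $x_{t_1}$. The cost $\phi$ compares $\Sigma_1$ with a desired covariance $\Sigma_d$. We treat two kinds of cost.

- **(P)** $\phi(\Sigma_1)=\varphi(\Sigma_1-\Sigma_d)$, where $\varphi$ is a convex polynomial whose gradient is a bijection of the real symmetric matrices. This covers every positive definite quadratic form. In particular it covers the Hilbert–Schmidt cost $\varphi(\Delta)=\frac12\operatorname{tr}\Delta^2$ of Sial and Halder [1], and the weighted version mentioned in their conclusions.
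- **(W)** The Bures–Wasserstein cost of Halder and Wendel [2],
$$\phi(\Sigma_1)=\tfrac12\operatorname{tr}\left(\Sigma_1+\Sigma_d-2(\Sigma_1^{1/2}\Sigma_d\Sigma_1^{1/2})^{1/2}\right).\tag{2}$$

The standing assumptions are as follows.

- **A1.** The pair $(A_t,B_t)$ is continuous and uniformly controllable, i.e., controllable on every subinterval.
- **A2.** The weight $Q_t\succeq0$ is continuous.
- **A3.** $\Sigma_0,\Sigma_d\succ0$.

*Motivation.* Under the hard constraint $\Sigma_1=\Sigma_d$, the optimal controller is an explicit expression in matrix square roots and the state transition matrix of the Hamiltonian system [3]. The recursion in [1] is built from the same ingredients, but applies them indefinitely. The strongest improvement one could ask of [1] is a formula that applies them finitely many times. Moreover, the Hilbert–Schmidt cost was chosen in [1] as a simpler substitute for (2). We ask whether such a formula exists, and whether the substitution makes the problem algebraically simpler. Both answers are negative.

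*Related works.* Softening a constraint need not destroy a closed form. Gaussian transport with Kullback–Leibler penalties still has one [5], [6]. For risk-sensitive covariance steering, [7] observes that the known explicit solution does not extend. We know of no earlier impossibility proof for (1).

Galois-theoretic lower bounds in optimization go back to Bajaj [8], and algebraic degrees are known for semidefinite programming [9]. Our model of computation extends the one behind Duff's Galois width [10]. The closest equation we know of is a cubic matrix equation studied by Yoshizawa [11]. He obtains the full symmetric group when the unknown has one column, and transitivity in general.

We borrow three methods. Identifying a Galois group through double transitivity and a transposition is due to Harris [12]. Counting critical points by logarithmic forms follows [13], [14]. The alternating sum of resolutions in Sec. IV is due to Parusiński and Pragacz [15]; see [16] for symmetric matrices.

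*Contributions.*

- We show that the conditions for optimality have full symmetric Galois group (Theorem 1). This holds for every system when the cost is (W) or positive definite quadratic. For the other costs (P), it holds when a matrix $G$ determined by the system avoids a proper algebraic set.
- We show that the Hilbert–Schmidt and Bures–Wasserstein costs have the same algebraic degree $\mu_n$, which is independent of the system. We find a formula for $\mu_n$ and prove $\mu_n=2^{\Theta(n^2)}$ (Theorems 2–4).
- For $n\ge2$ and almost all covariances, we determine the least order of the eigenvalue problems that a finite formula must use, even when radicals are free (Theorem 5). We also give a double integrator with rational data whose optimal costate is not expressible by radicals.

The convergence theorem of [1] is not used.

*Notational preliminaries.* We write $\mathbb S^n$ and $\mathbb S$ for the real and the complex symmetric $n\times n$ matrices, and $N:=n(n+1)/2$. The pairing $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$ involves no conjugation. *Generic* means outside a proper algebraic subset. A solution of a square system is *nondegenerate* if the Jacobian is invertible there. Such solutions persist under perturbation, so their number at any data is at most the generic number of solutions.

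We use Puiseux expansions in the following standard form. Near a generic point of a hypersurface, take local coordinates $(\varepsilon,w)$ in which the hypersurface is $\varepsilon=0$. Each branch of a nonzero algebraic function $f$ is then a convergent Laurent series in a root of $\varepsilon$, with finitely many negative powers. Its coefficients are holomorphic in $w$, and the leading one does not vanish. In particular, $\nabla_wf=O(|f|)$ as $\varepsilon\to0$.

*Organization.* Sec. II reduces (1) to an algebraic equation. Sec. III finds its Galois group, and Sec. IV its degree. Sec. V deduces the impossibility of a closed form. Sec. VI gives the example, and Sec. VII concludes. A counting lemma is in the Appendix.

## II. Conditions for Optimality

Let $\Phi(s,t)$ be the state transition matrix from $s$ to $t$ of
$$M_t:=\begin{bmatrix}A_t&-B_tB_t^\top\\-Q_t&-A_t^\top\end{bmatrix}.$$
By [3, Lemma 3], it is symplectic, and its block $\Phi_{12}(s,t)$ is invertible for $s<t$. With blocks evaluated at $(t_0,t_1)$, define the symmetric matrices
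$$G:=-\Phi_{22}\Phi_{12}^{-1},\qquad C:=\Phi_{12}^{-\top}\Sigma_0\Phi_{12}^{-1}.\tag{3}$$
We first put the optimality conditions of [1] in a sufficient form.

**Proposition 1.** *We have $G\succ0$. Let $P_1\in\mathbb S^n$ satisfy $Y:=G+P_1\succ0$. Then*
$$-\dot P_t=A_t^\top P_t+P_tA_t-P_tB_tB_t^\top P_t+Q_t,\qquad P_{t_1}=P_1,\tag{4}$$
*has a solution on $[t_0,t_1]$, and the gain $K_t=-B_t^\top P_t$ yields*
$$\Sigma_1=Y^{-1}+Y^{-1}CY^{-1}.\tag{5}$$
*If $\phi$ is convex and $P_1=\nabla\phi(\Sigma_1)$, this gain is the unique minimizer of (1).*

*Proof.* Evaluate the blocks at $(t,t_1)$ and put $Y_t:=P_1-\Phi_{22}\Phi_{12}^{-1}$. The equation $\partial_t\Phi=-\Phi M_t$ and the symplectic identities give
$$\dot Y_t=\Phi_{12}^{-\top}B_tB_t^\top\Phi_{12}^{-1}\succeq0 .$$
The upper block of $\Phi^{-1}\left[\begin{smallmatrix}I\\P_1\end{smallmatrix}\right]$ is $U_t=-\Phi_{12}^\top Y_t$. Equation (4) is solvable exactly as long as $U_t$ is invertible. This holds on the whole interval when $Y\succ0$.

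The closed-loop transition matrix from $t$ to $t_1$ is $U_t^{-1}$. Since $Y_t^{-1}=-U_t^{-1}\Phi_{12}^\top\to0$ as $t\to t_1$,
$$\int_{t_0}^{t_1}U_t^{-1}B_tB_t^\top U_t^{-\top}\mathrm dt=\int_{t_0}^{t_1}Y_t^{-1}\dot Y_tY_t^{-1}\mathrm dt=Y^{-1}.$$
This gives (5). For $P_1=0$, equation (4) is solvable because $Q_t\succeq0$, and the same identity shows $G\succ0$.

Finally, bound $\phi$ below by its tangent plane at $\Sigma_1$. After completion of squares, the resulting lower bound on the cost is a constant plus $\mathbb E\int\|u_t+B_t^\top P_tx_t\|_2^2\,\mathrm dt$. The stated gain, and no other, attains this constant. ∎

Both kinds of cost now lead to a single equation. With $\Gamma:=G+\frac12I$, define a matrix $S$, a variety $\mathcal V\subset\mathbb S\times\mathbb S$ of pairs $(Z,\Psi)$, and a change of variable as follows.

| Cost | $S$ | Equation of $\mathcal V$ | $Y=G+P_1$ |
|---|---|---|---|
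| (P) | $\Sigma_d$ | $Z=G+\nabla\varphi(\Psi)$ | $Z$ |
| (W) | $\frac14\Gamma^{-1}\Sigma_d\Gamma^{-1}$ | $(Z+\Gamma)\Psi=I$ | $(Z^{-1}+\Gamma^{-1})^{-1}$ |

Throughout, $X:=Z^{-1}$.

**Proposition 2.** *The equation*
$$X+XCX=S+\Psi,\qquad (Z,\Psi)\in\mathcal V,\tag{6}$$
*has a real solution with $Z\succ0$. The corresponding $P_1$ gives the minimizer of (1).*

*Proof.* For (P), the convex conjugate $\varphi^*$ is differentiable and bounded below. Hence
$$\langle C,X\rangle+\langle S,Z\rangle-\log\det Z+\varphi^*(Z-G)$$
attains its minimum on $Z\succ0$. Stationarity is (6), and by (5) it says $P_1=\nabla\varphi(\Sigma_1-\Sigma_d)$.

For (W), replace the last term by $\log\det(Z+\Gamma)$. The minimum is again attained, and solves (6). Since $Y=Z-Z\Psi Z$, equation (6) reads $X(Y+C)X=S$. Also $(\Gamma-Y)Y^{-1}=\Gamma X$. Therefore $T:=2(\Gamma-Y)\succ0$ satisfies $T\Sigma_1T=\Sigma_d$. The cost (2) is convex with gradient $\frac12(I-T)$ [4], and this equals $P_1$. ∎

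We now regard $(C,S)\in\mathbb S^2$ as complex data. In both cases $\mathcal V$ is closed, smooth and irreducible of dimension $N$. Its two projections are dominant, and the form $\langle Z,\mathrm d\Psi\rangle$ is closed on it. The solutions of (6) are the fibers of
$$\pi:\mathcal X\to\mathbb S^2,\qquad (Z,\Psi,C)\mapsto(C,\,X+XCX-\Psi),$$
where $\mathcal X:=\{(Z,\Psi)\in\mathcal V:\det Z\ne0\}\times\mathbb S$.

By Proposition 2, $\pi$ is dominant. It is therefore a finite covering over a dense Zariski open set $\mathcal U$. Its number of sheets $\mu$ is the *algebraic degree*. Its monodromy group equals the Galois group of (6) over $\mathbb C(C,S)$ [12].

Differentiating (6) shows that the following form on $\mathcal X$ is closed:
$$\omega:=\langle X,\mathrm dC\rangle+\langle Z,\mathrm dS\rangle=\mathrm d\big(2\langle C,X\rangle+\log\det X\big)-\langle Z,\mathrm d\Psi\rangle.\tag{7}$$
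This is how we will control solutions that might escape to infinity.

We need one regularity condition.

- **A4.** Over a ball around $Z=0$, the variety $\mathcal V$ is the union of the graphs of finitely many holomorphic maps $\psi_1,\psi_2,\dots$ with distinct values at $0$. None of the quartic forms $q_i(u):=\langle uu^\top,\mathrm D\psi_i(0)[uu^\top]\rangle$ vanishes identically.

**Lemma 1.** *Condition A4 holds for every system if the cost is (W) or positive definite quadratic. For any other cost (P), it holds for generic $G$.*

*Proof.* For (W) there is one branch, with $q(u)=-(u^\top\Gamma^{-1}u)^2$. For a quadratic cost there is one branch, with positive definite derivative.

In general, Sard's theorem gives a real point where $\nabla^2\varphi\succ0$. Thus the complex map $\nabla\varphi$ is a finite covering away from a hypersurface. Moreover, the quartic form of $(\nabla^2\varphi)^{-1}$ is nonzero outside a proper subvariety, and the image of this subvariety is not Zariski dense. It suffices that $-G$ avoid the hypersurface and this image. ∎

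We assume A4 from now on.

## III. The Galois Group

### A. Pairs of solutions

Two solutions of (6) with the same data satisfy
$$XCX-X'CX'=\Psi-\Psi'-X+X'.\tag{8}$$
This equation is linear in $C$. The next lemma deals with cases in which it is singular.

**Lemma 2.** *Let $\Lambda\ne I$ be an invertible diagonal matrix with $\lambda_i\lambda_j=1$ for some $i\le j$. For generic $h\in\mathrm{GL}_n(\mathbb C)$, no data $(C,S)$ admit two solutions with $Z=hh^\top$ and $Z'=h\Lambda h^\top$.*

*Proof.* Choose a symmetric $\eta\neq0$ with $\Lambda\eta\Lambda=\eta$, and put $\delta:=h\eta h^\top$. Then $X\delta X=X'\delta X'$. Pairing (8) with $\delta$ therefore eliminates $C$:
$$\langle h\eta h^\top,\Psi-\Psi'\rangle=\operatorname{tr}\big(\eta(I-\Lambda^{-1})\big).\tag{9}$$
The right side does not depend on $h$.

The set of $h$ for which two such solutions exist is constructible. Suppose it is Zariski dense. By A4 and the identity theorem, there are indices $a,b$ such that
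$$h\mapsto\langle h\eta h^\top,\ \psi_a(hh^\top)-\psi_b(h\Lambda h^\top)\rangle$$
is constant near $h=0$.

Fix $v$ with $v^\top\eta v\ne0$ and $v^\top(I-\Lambda)v\ne0$, and substitute $h=uv^\top$. If $a\ne b$, the quadratic term in $u$ is $(v^\top\eta v)\,u^\top(\psi_a(0)-\psi_b(0))u$. If $a=b$, the quartic term is $(v^\top\eta v)\,(v^\top(I-\Lambda)v)\,q_a(u)$. Neither vanishes identically, which is a contradiction. ∎

**Proposition 3.** *If $\mu\ge2$, the monodromy group is doubly transitive. Moreover, the pairs $(Z,Z')$ arising from distinct solutions over $\mathcal U$ are Zariski dense in $\mathbb S^2$.*

*Proof.* Shrink $\mathcal U$ so that all solutions lie where $\mathcal V\to\mathbb S$, $(Z,\Psi)\mapsto Z$, has finite fibers. Let $\mathcal X_2$ be the variety of ordered pairs of distinct solutions over $\mathcal U$. It has pure dimension $2N$, and double transitivity is equivalent to its irreducibility.

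Put $T:=Z'X$. By (8), $T\ne I$. The kernel of the linear map in (8) is $\{C\in\mathbb S:TCT^\top=C\}$. Let $k$ be its dimension. We claim that the part of $\mathcal X_2$ with $k>0$ has dimension below $2N$.

Let $T$ have Jordan blocks of sizes $m_i$ with eigenvalues $\lambda_i$. The usual blockwise count gives
$$k=\sum_{i<j,\ \lambda_i\lambda_j=1}\min(m_i,m_j)+\sum_{\lambda_i^2=1}\lceil m_i/2\rceil .$$
Set $e:=\sum_{i<j,\ \lambda_i=\lambda_j}\min(m_i,m_j)$. The centralizer of $T$ has dimension $n+2e$. The symmetric solutions of $TZ=ZT^\top$ form a space of dimension $n+e$. So the pairs $(Z,Z')$ with $T$ in a given similarity class form a set of dimension
$$(n^2-n-2e)+(n+e)=2N-n-e.$$

Fix the block sizes and the pattern of the relations $\lambda_i=\lambda_j$ and $\lambda_i\lambda_j=1$. There are finitely many choices. The eigenvalues then have $r$ free parameters, one for each class $\{\lambda,1/\lambda\}$ with $\lambda\ne\pm1$ that meets the spectrum. The corresponding part of $\mathcal X_2$ has dimension at most
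$$2N-(n+e-k-r).$$

The quantity $n+e-k-r$ is a sum over classes of eigenvalues. An eigenvalue $\pm1$ contributes $\sum\lfloor m_i/2\rfloor$. For any other class, write $\lambda_i=\lambda^{s_i}$ with $s_i=\pm1$. Its contribution is the integer
$$\frac12\sum_i m_i+\frac12\sum_{l\ge1}\Big(\sum_{m_i\ge l}s_i\Big)^2-1 .$$
This is positive if $\sum m_i\ge3$. It equals $m-1$ for a single block of size $m$, and is nonnegative for two blocks of size one. Thus $n+e-k-r\ge0$, with strict inequality unless $T$ is diagonalizable.

If $T$ is similar to a diagonal matrix $\Lambda$, then $(Z,Z')=(hh^\top,h\Lambda h^\top)$ for some $h$. For fixed $\Lambda$ these pairs form an irreducible set. When $k>0$, Lemma 2 excludes a dense open subset of it, so the dimension bound drops by at least one. This proves the claim.

Where $k=0$, equation (8) determines $C$. Hence a dense open subset of $\mathcal X_2$ embeds in $\mathcal V\times\mathcal V$, which is irreducible of dimension $2N$. Both assertions follow. ∎

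### B. A transposition

**Proposition 4.** *The monodromy group contains a transposition.*

*Proof.* **A fold exists.** Near $Z=0$, write $\psi_1=\nabla\Theta$. The solutions on this branch are the critical points of
$$\ell(Z)=\langle C,X\rangle-\log\det Z+\langle S,Z\rangle+\Theta(Z).$$
Put $Z=hh^\top$ and $C=h(E-\frac12I)h^\top$, and define $S$ by (6). Write directions as $\delta=h\eta h^\top$. The Hessian of $\ell$ becomes
$$\eta\mapsto E\eta+\eta E+h^\top\mathrm D\psi_1(hh^\top)[h\eta h^\top]\,h.\tag{10}$$
The third derivative along $\delta$ is $\operatorname{tr}\eta^3-6\operatorname{tr}(E\eta^3)+O(\|h\|^6)$.

Take the positive definite Cauchy matrix $\eta_{ij}=1/(i+j)$. Requiring it to lie in the kernel of (10) is a Lyapunov equation for $E$. It has a unique solution $E(h)=O(\|h\|^4)$. The third derivative is therefore nonzero for small $h$.

Let $\mathbf 1$ be the vector of ones, and take $h=u\mathbf 1^\top$ with $u$ small and generic. The last term of (10) is then an operator of rank one with range spanned by $\mathbf{11}^\top$. Hence $E(h)$ is a nonzero multiple of $\operatorname{diag}(1,\dots,n)$. So (10) is an invertible operator plus one of rank one, and its kernel is one-dimensional.

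Both properties persist for a nearby invertible $h$. They say that $\pi$ has a fold there: in local coordinates it is $(z,w)\mapsto(z^2,w)$.

**Choosing the fold point.** Every nearby pair $(Z,\delta)$ determines a nearby fold point through the same Lyapunov equation. We may thus take $(Z,\delta)$ generic. Changing $h$ and $\eta$, we can write $Z=hh^\top$ and $\delta=h\eta h^\top$ with two properties:

- $\eta$ is diagonal, and the squares of its diagonal entries are distinct and nonzero;
- Lemma 2 applies to $h$ for every $\Lambda=\operatorname{diag}(\pm1)\ne I$.

These properties hold on an open set of fold points. So we may also assume that the image is a generic point of the branch hypersurface $\{\varepsilon=0\}$.

Pairing the differential of (6) with $\delta$ gives $\langle\delta,\mathrm dS\rangle=\langle X\delta X,\mathrm dC\rangle$ at the fold point. Hence, in the coordinates $(C,S)$, the covector $\mathrm d\varepsilon$ is proportional to $(-X\delta X,\delta)$.

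**All other branches are holomorphic.** Let $(X',Z')$ be a branch that is not holomorphic at $\varepsilon=0$. Let $\rho$ be the least exponent in its Puiseux series that is not a nonnegative integer.

By (7), $(X',Z')$ is the coefficient vector of a closed form $\alpha\,\mathrm d\varepsilon+\sum\beta_i\,\mathrm dw_i$. Compare the coefficients of $\varepsilon^{\rho-1}$ in $\partial_\varepsilon\beta_i=\partial_{w_i}\alpha$. The right side has no such term, so $\beta_i$ has no term $\varepsilon^\rho$. The coefficient $(X'_\rho,Z'_\rho)$ of $\varepsilon^\rho$ is therefore a nonzero multiple of $(-X\delta X,\delta)$.

If $\rho<0$, the identity $X'Z'=I$ forces $X\delta X\delta=0$. This is false, so $\rho>0$. The branch then converges to a solution $(X'_0,Z'_0)$, and the coefficient of $\varepsilon^\rho$ in $X'Z'=I$ gives
$$X_0'\delta X_0'=X\delta X.$$
Thus $(X_0'\delta)^2=h^{-\top}\eta^2h^\top$. As $\eta^2$ has distinct eigenvalues, $Z_0'=h\Lambda h^\top$ with $\Lambda=\operatorname{diag}(\pm1)$. By Lemma 2, $\Lambda=I$.

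So the only nonholomorphic branches are the two that meet at the fold. A small loop around $\varepsilon=0$ exchanges them and fixes the others. ∎

A doubly transitive group that contains one transposition contains all of them. We have proved the following.

**Theorem 1.** *Under A1–A4, the Galois group of (6) over $\mathbb C(C,S)$ is the symmetric group $\mathfrak S_\mu$.*

## IV. The Algebraic Degree

### A. Deformations that preserve the degree

We will apply the following argument three times. Consider algebraic equations that depend on data $w$ and a parameter $\varepsilon$, and whose solutions are critical points of a function $\ell$. In each application, one data matrix can be expressed through the solution and the other data. By Sard's theorem, the solutions are then nondegenerate for generic $w$, including at $\varepsilon=0$.

Along a branch of solutions, $\xi:=\partial\ell/\partial w$ is the gradient of the critical value. Consequently
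$$\partial_\varepsilon\xi=\nabla_w\left(\partial\ell/\partial\varepsilon\right).\tag{11}$$
Suppose that the right side is $O(1+\|\xi\|)$. Then $\xi$ is bounded as $\varepsilon\to0$, because differentiation lowers a negative leading exponent by one. Suppose also that boundedness of $\xi$ forces the branch to converge to a solution at $\varepsilon=0$. The implicit function theorem then matches branches with limiting solutions bijectively. So the generic number of solutions is the same at $\varepsilon=0$ as at generic $\varepsilon$.

**Proposition 5.** *For every $\gamma\in\mathbb C$, the equation $\gamma X+XCX=S+\Psi$ on $\mathcal V$ has $\mu$ solutions for generic $(C,S)$. Moreover, $\mu\ge2^n+1$.*

*Proof.* Let $\Theta$ be a local primitive of $\langle\Psi,\mathrm dZ\rangle$, and take
$$\ell=\langle C,X\rangle-(\gamma+\varepsilon)\log\det Z+\langle S,Z\rangle+\Theta .$$
Here $\xi=(X,Z)$, and the right side of (11) is $-\nabla_w\det Z/\det Z=O(1)$. Hence $X$, $Z$ and $\Psi$ are bounded, and the branch converges to a solution. This proves the first claim.

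Now take $\gamma=0$, $C=\varepsilon^2I$ and $S$ generic. With $Z=\varepsilon Z'$, the equation on the branch $\psi_1$ is $Z'^{-2}=S+\psi_1(\varepsilon Z')$. At $\varepsilon=0$ it has $2^n$ nondegenerate solutions, which persist. At $C=0$, there is also a nondegenerate solution $(Z,-S)\in\mathcal V$ with $Z$ invertible. It persists and stays away from $Z=0$. ∎

We may therefore count solutions at $\gamma=0$. With $D:=G-S$, the Hilbert–Schmidt and Bures–Wasserstein equations become, respectively,
$$XCX=Z-D,\tag{12}$$
$$XCX=S+(Z+\Gamma)^{-1}.\tag{13}$$

**Theorem 2.** *The Hilbert–Schmidt and Bures–Wasserstein costs have the same algebraic degree $\mu_n$, and it depends only on $n$.*

*Proof.* Equation (13) is preserved by
$$(Z,\Gamma,C,S)\mapsto(gZg^\top,g\Gamma g^\top,gCg^\top,g^{-\top}Sg^{-1}),\qquad g\in\mathrm{GL}_n(\mathbb C).$$
All invertible complex symmetric matrices are congruent. So the generic number of solutions of (13) is unchanged if we fix an invertible $\Gamma$, or instead fix an invertible $S$.

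Put $R:=Z-D$, $\Sigma:=XCX$ and $w:=(C,D)$. Consider
$$\Sigma=R(I-\varepsilon R)^{-1}.$$
At $\varepsilon=0$ this is (12). For $\varepsilon\ne0$, multiplication by $-\varepsilon^2$ turns it into (13), with $(C,S,\Gamma)$ replaced by $(-\varepsilon^2C,\ \varepsilon I,\ -D-\varepsilon^{-1}I)$.

The solutions $R$ are critical points of
$$\ell=\langle C,(R+D)^{-1}\rangle+\operatorname{tr}\kappa_\varepsilon(R),\qquad \kappa_\varepsilon'(r)=r/(1-\varepsilon r).$$
Thus $\xi=(X,-\Sigma)$. Let $r_i$ be the eigenvalues of $R$, and put $\sigma_i:=r_i/(1-\varepsilon r_i)$. The right side of (11) is
$$\sum_i r_i^2\,\nabla_w\sigma_i=O\big(\max_i|r_i^2\sigma_i|\big).$$
The numbers $r_i^2\sigma_i$ are the eigenvalues of
$$R\Sigma R=C-DXC-CXD+D\Sigma D,$$
which is affine in $\xi$. Hence $\xi$ is bounded, and so is $R=\Sigma-\varepsilon(CX-D\Sigma)$. Every branch therefore converges to a solution of (12). ∎

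**Proposition 6.** *For generic $\varepsilon$ and $w=(C,S,\Gamma)$, the function*
$$\ell=\varepsilon^{-1}\log\det(I+\varepsilon CX)+\varepsilon^{-1}\log\det(I+\varepsilon SZ)+\log\det(Z+\Gamma)\tag{14}$$
*has exactly $\mu_n$ critical points, all nondegenerate.*

*Proof.* At $\varepsilon=0$ the critical point equation is (13). We have $\xi=(\tilde X,\tilde Z,\Psi)$, where
$$\tilde X:=(Z+\varepsilon C)^{-1},\qquad\tilde Z:=(X+\varepsilon S)^{-1},\qquad\Psi:=(Z+\Gamma)^{-1}.$$
Put $W_1:=XC\tilde X$ and $W_2:=ZS\tilde Z$. Then $X=\tilde X+\varepsilon W_1$ and $Z=\tilde Z+\varepsilon W_2$. The critical point equation, and the same equation multiplied by $Z$ on both sides, read
$$W_1=S-\varepsilon S\tilde ZS+\Psi,\qquad(1+\varepsilon)W_2=C-\varepsilon C\tilde XC-\tilde Z+\Gamma-\Gamma\Psi\Gamma .$$
So $W_1$ and $W_2$ are $O(1+\|\xi\|)$.

Let $a$ run over the eigenvalues of $CX$ and $SZ$, and put $b:=a/(1+\varepsilon a)$. The right side of (11) is $-\sum a\,\nabla_wb=O(\max|ab|)$. The numbers $ab$ are the eigenvalues of $CW_1$ and $SW_2$. Hence $\xi$, $X$ and $Z$ are bounded, and each branch converges to a solution of (13). ∎

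### B. An exact formula

Let $\mathrm{LG}$ be the Lagrangian Grassmannian of $\mathbb C^{2n}$. It has dimension $N$ and contains $\mathbb S$ as the set of graphs. Each $L\in\mathrm{LG}$ defines a hyperplane section
$$\mathcal D(L):=\{L'\in\mathrm{LG}:L'\cap L\ne0\}.$$
Write $\chi_k$ for the Euler characteristic of the complement of $k$ generic divisors of this kind.

Put $\theta(x):=x/(1+x)$ and $y_i:=iy$, where $y$ is a variable and $1\le i\le n$. For $\mathcal I\subseteq\{1,\dots,n\}$, let $y_i^{\mathcal I}:=y_i$ if $i\in\mathcal I$, and $y_i^{\mathcal I}:=-y_i$ otherwise. Define
$$s_{\mathcal I}:=\sum_{\mathcal J\subseteq\mathcal I}(-1)^{|\mathcal J|}\prod_{\substack{i,j\in\mathcal J\\ i\le j}}\theta(y_i+y_j)\prod_{\substack{j\in\mathcal J\\ i\in\mathcal I\setminus\mathcal J}}\frac{\theta(y_j+y_i)}{\theta(y_j-y_i)} .$$

**Theorem 3.** *For every $n\ge1$,*
$$\mu_n=(-1)^N\chi_5=(-1)^N\lim_{y\to0}\ \sum_{\mathcal I}s_{\mathcal I}^{\,5}\prod_{1\le i\le j\le n}\left(1+\frac1{y_i^{\mathcal I}+y_j^{\mathcal I}}\right).\tag{15}$$
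*In particular, $\mu_1=3$, $\mu_2=11$ and $\mu_3=49$.*

*Proof.* We use Kleiman's theorem [17]: generic translates of morphisms from smooth varieties to a homogeneous space are transverse. Here the group is $\mathrm{Sp}_{2n}(\mathbb C)$.

**Reduction to an Euler characteristic.** The differential of (14) is $\sum_{i=1}^5\gamma_i\,\mathrm d\log f_i$, where $f_i$ is a linear form cutting out $\mathcal D(L_i)$. The $L_i$ are the graphs of $-\varepsilon C$, $0$, $-(\varepsilon S)^{-1}$ and $-\Gamma$, together with the vertical subspace. Up to the group action, they are five generic points. The residues
$$(\gamma_i)=(\varepsilon^{-1},\,-\varepsilon^{-1},\,\varepsilon^{-1},\,1,\,-1-\varepsilon^{-1})$$
are nonzero and sum to zero.

Take a log resolution of $(\mathrm{LG},\mathcal D(L))$ that is an isomorphism away from the divisor. Form the fiber product of five generic translates of it. By Kleiman's theorem, applied to all boundary strata, this product is smooth with a simple normal crossing boundary. Each boundary component lies over exactly one $\mathcal D(L_i)$.

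Our form has nonzero residue on every boundary component. As a section of the logarithmic cotangent bundle, it therefore has no zero on the boundary. Its number of zeros is the top Chern number of that bundle. By the logarithmic Gauss–Bonnet formula [18], this number is $(-1)^N$ times the Euler characteristic of the complement of the boundary. Proposition 6 now gives $\mu_n=(-1)^N\chi_5$.

**Localization.** For $0\le r\le n$, let
$$\mathcal M_r:=\{(V,L'):V\subseteq L\cap L',\ \dim V=r\}.$$
This is a bundle of Lagrangian Grassmannians over $\mathrm{Gr}(r,L)$, so it is smooth. Let $\rho_r:\mathcal M_r\to\mathrm{LG}$ be the projection. Its fiber over $L'$ has Euler characteristic $\binom{\dim(L\cap L')}{r}$. The alternating sum of these numbers is the indicator function of the complement of $\mathcal D(L)$.

Apply Gauss–Bonnet to the transverse fiber products of five translates of the maps $\rho_r$. With $c$ denoting the total Chern class of the tangent bundle, we obtain
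$$\chi_5=\int_{\mathrm{LG}}c(\mathrm{LG})\,s^5,\qquad s:=\sum_r(-1)^r\,\frac{\rho_{r*}\,c(\mathcal M_r)}{c(\mathrm{LG})}.$$

Let a one-dimensional symplectic torus act with weights $-y_i$ on $L$. Its fixed points in $\mathrm{LG}$ are indexed by the sets $\mathcal I$, and have tangent weights $y_i^{\mathcal I}+y_j^{\mathcal I}$ for $i\le j$. The fixed points of $\mathcal M_r$ above $\mathcal I$ are indexed by the $r$-element subsets $\mathcal J\subseteq\mathcal I$. Their tangent weights are $y_j-y_i$ for $j\in\mathcal J$, $i\notin\mathcal J$, and $y_i^{\mathcal I}+y_j^{\mathcal I}$ for $i\le j$ both outside $\mathcal J$.

The localization theorem [19] expresses an equivariant pushforward as a sum over fixed points, each term divided by the product of its tangent weights. It shows first that $s$ restricts to $s_{\mathcal I}$, and then gives (15).

**Small dimensions.** We have $\chi_0=2^n$ from the cell decomposition, and $\chi_1=1$. Also $\chi_2=0$, because scalars act freely on the invertible symmetric matrices.

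The first part of the proof applies equally to three and four divisors. The function $\log\det(Z^2-I)$ has one critical point, which is nondegenerate. After adding $\log\det(Z-A)$ with $A$ generic, the critical point equation is $3Z-Z^{-1}=2A$, which has $2^n$ solutions. Hence $\chi_3=(-1)^N$ and $\chi_4=(-1)^N2^n$. By inclusion–exclusion,
$$\chi\Big(\bigcap_{i=1}^5\mathcal D(L_i)\Big)=\sum_{k=0}^5(-1)^k\binom5k\chi_k .$$

For $n\le2$ the intersection is empty, which gives $\mu_1=3$ and $\mu_2=11$.

For $n=3$, the variety $\mathrm{LG}$ has dimension $6$, degree $16$, and canonical class $-4$ times the hyperplane class. The singular locus of $\mathcal D(L)$ has codimension $3$ in $\mathrm{LG}$. The intersection is therefore a smooth curve, with Euler characteristic $-16$ by adjunction. Thus $\mu_3=8-5-10+40+16=49$. ∎

### C. Growth

**Theorem 4.** *For every $n\ge1$,*
$$\max\left\{3^n,\ 2^{\lfloor n/12\rfloor^2/2}\right\}\le\mu_n\le3^{n(n+1)/2}.$$

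*Proof.* The upper bound is Bézout's inequality for $Z(Z-D)Z=C$.

The solutions of (12) are the critical points of $\langle C,X\rangle+\frac12\langle Z,Z\rangle-\langle D,Z\rangle$. With $\Sigma=XCX$, the Hessian is
$$\mathcal H\delta=\delta+X\delta\Sigma+\Sigma\delta X .$$

**Direct sums.** Take generic data of sizes $m$ and $n$. Rescale the second instance by $(Z,D,C)\mapsto(\tau Z,\tau D,\tau^3C)$, and form direct sums of solutions. On the off-diagonal block,
$$\mathcal H\delta=\delta+\tau X_1\delta\Sigma_2+\tau^{-1}\Sigma_1\delta X_2,$$
where the subscripts label the two instances. This is invertible for large $\tau$. Hence $\mu_{m+n}\ge\mu_m\mu_n$, and $\mu_n\ge3^n$. It remains to prove $\mu_{12p}\ge2^{p^2/2}$.

**A manifold of solutions.** Use four diagonal blocks of size $3p$, with $D_i=7\tau_iI$ and $C_i=-36\tau_i^3I$. Let $\Pi_i$ be any complex symmetric idempotents of rank $p$. Then the blocks $Z_i=\tau_i(6I-3\Pi_i)$ solve (12). These solutions form a manifold $\mathcal M$ of dimension $8p^2$.

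On block $i$, the joint eigenvalues $(z,\sigma)$ of $(Z,\Sigma)$ are $\tau_i(3,-4)$ and $\tau_i(6,-1)$. On the matrix block between two eigenspaces, $\mathcal H$ acts by the scalar
$$1+\sigma/z'+\sigma'/z .$$
Choose all ratios $\tau_j/\tau_i$ with $i<j$ large. The scalar then vanishes only between the two different eigenspaces of a single block. So $\ker\mathcal H$ is exactly the tangent space of $\mathcal M$.

**Perturbation.** Add $\varepsilon E+\varepsilon^2F$ to $D$, where $E$ has zero diagonal blocks and $F$ is block diagonal. Eliminate the directions in the range of $\mathcal H$ by the implicit function theorem. The remaining function on $\mathcal M$ is locally $\text{const}-\varepsilon^2g+O(\varepsilon^3)$, with
$$g=\tfrac12\langle E,\mathcal H^{-1}E\rangle+\langle F,Z\rangle=\sum_{i<j}\kappa_{ij}\operatorname{tr}(\Pi_iE_{ij}\Pi_jE_{ij}^\top)+\text{(affine in }\Pi_1,\dots,\Pi_4).$$
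Here $\kappa_{ij}$ is the alternating sum of four reciprocals of the scalars above. As $\tau_j/\tau_i\to\infty$, it is asymptotic to $-9\tau_i/(4\tau_j)$, so it is nonzero. Every nondegenerate critical point of $g$ yields a nondegenerate solution of (12) for small $\varepsilon\ne0$.

Complex rescaling of the $E_{ij}$ absorbs the $\kappa_{ij}$, and $F$ adjusts the linear part freely. Write $[A]^2:=\langle A,A\rangle$. Up to an additive constant, we can thus realize
$$g=[(I-\Pi_1)\Pi_2]^2+[(I-\Pi_3)\Pi_4]^2+\sum_{i\in\{1,2\},\ j\in\{3,4\}}[\Pi_iE_{ij}\Pi_j]^2$$
with four generic matrices $E_{ij}$.

This is a nondegenerate quadratic form applied to a section of a vector bundle of rank $2p^2+2p^2+4p^2=\dim\mathcal M$. Each transverse zero of the section is a nondegenerate critical point of $g$.

The first two components of the section cut out $\Pi_1=\Pi_2$ and $\Pi_3=\Pi_4$ transversally. The other four ask that four generic bilinear forms vanish on $\operatorname{range}\Pi_1\times\operatorname{range}\Pi_3$. Lemma 3 in the Appendix supplies at least $2^{p^2/2}$ transverse zeros. ∎

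## V. Nonexistence of a Closed Form

Fix a countable field $\mathbb F\subset\mathbb C$ that contains the entries of $\Phi(t_0,t_1)$ and, in case (P), the coefficients of $\varphi$. It may also contain any other constants that a formula is to use.

**Definition 1.** A number is *$k$-computable* if it lies in a finite tower of fields over $\mathbb F(\Sigma_0,\Sigma_d)$ in which each step adjoins one of the following:

- a radical of any order;
- a root of a nonzero polynomial of degree at most $k$;
- a number that is transcendental over the current field.

This model allows matrix square roots, eigendecompositions and singular value decompositions of order at most $k$. It also allows stabilizing solutions of algebraic Riccati equations of order at most $k/2$. The number of steps is unrestricted, and the steps may depend on the data. The formula of [3] fits the model with $k=n$, as does any finite number of steps of the recursion in [1].

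**Theorem 5.** *Let $n\ge2$ and assume A1–A4. For Lebesgue almost every $(\Sigma_0,\Sigma_d)$, each entry of the optimal $P_1$ is $\mu$-computable, and none is $(\mu-1)$-computable.*

*The same holds for the entries of $P_t$ whenever $\Phi(t,t_1)$ has entries in $\mathbb F$. If $B_t$ also has entries in $\mathbb F$, it holds for each entry of the optimal gain $K_t$ whose row corresponds to a nonzero column of $B_t$.*

*Proof.* Outside a countable union of hypersurfaces, the $2N$ entries of $(\Sigma_0,\Sigma_d)$ are algebraically independent over $\mathbb F$. The same is then true of $(C,S)$. The Galois group over $\mathbb F(C,S)$ contains the group in Theorem 1, so it is $\mathfrak S_\mu$.

The maps $Z\mapsto P_1\mapsto P_t$ are birational. Each entry in question is therefore a nonconstant rational function of $Z$ over $\mathbb F$. By Proposition 3, it takes distinct values at the $\mu$ solutions. So it has degree $\mu$, and its minimal polynomial has Galois group $\mathfrak S_\mu$.

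By Proposition 5, $\mu\ge5$. We show that along a tower with $k=\mu-1$, the Galois group of this polynomial always contains the alternating group $\mathfrak A_\mu$. A transcendental step leaves the group unchanged. An algebraic step lies in a Galois extension whose group $H$ is solvable or has order at most $(\mu-1)!$.

Over that extension, the Galois group of the polynomial becomes a normal subgroup of the previous group, with quotient a quotient of $H$. If it did not contain $\mathfrak A_\mu$, it would be trivial. Then $H$ would be unsolvable of order at least $\mu!/2$, which is impossible. Hence the polynomial stays irreducible throughout the tower. ∎

For the cost of [1], a formula thus needs an eigenvalue problem of order $11$ for two states, of order $49$ for three states, and of order $2^{\Theta(n^2)}$ in general.

## VI. Example: Noisy Double Integrator

The obstruction also occurs with small rational data. Take the Hilbert–Schmidt cost on $[0,1]$, with $Q=0$ and
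$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad\Sigma_0=\frac1{60}\begin{bmatrix}2&-4\\-4&9\end{bmatrix},\quad\Sigma_d=\begin{bmatrix}13&-5\\-5&3\end{bmatrix}.$$
Then
$$\Phi_{12}=\begin{bmatrix}1/6&-1/2\\1/2&-1\end{bmatrix},\quad G=\begin{bmatrix}12&-6\\-6&4\end{bmatrix},\quad C=\frac15\begin{bmatrix}3&-1\\-1&1\end{bmatrix}.$$

**Proposition 7.** *For these data, the optimal $P_1$ is not expressible by radicals over $\mathbb Q$.*

*Proof.* **Elimination.** For the optimal $Z=G+P_1$, put
$$s:=1/\det Z,\qquad\nu:=s(1+\langle C,X\rangle),\qquad u:=1-\nu,\qquad v:=1+\nu .$$
By the Cayley–Hamilton theorem, (6) reads $Z-\nu\operatorname{adj}Z=G-\Sigma_d-s\operatorname{adj}C$. Its trace shows $u\ne0$, and clearly $v>0$. Hence
$$\frac{Z_{11}+Z_{22}}2=-\frac{2s}{5u},\qquad\frac{Z_{11}-Z_{22}}2=\frac{s-5}{5v},\qquad Z_{12}=-\frac{s+5}{5v}.$$
With $\tau:=2s^3/(25uv)$, the definitions of $\nu$ and $s$ become
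$$s-\nu=\tau(6+2\nu),\qquad u(v^2+2s)=\tau v(\nu^2+6\nu+1).$$
Put $f:=\nu^3-3\nu-6$ and $e:=\nu^3+11\nu^2+15\nu-11$. The two equations give $\tau e=u(\nu^2+4\nu+1)$ and $se=-vf$. Substituting in $2s^3=25uv\tau$, we find that $\nu$ is a root of
$$p(\nu)=2(\nu+1)^2f^3+25(\nu-1)^2(\nu^2+4\nu+1)\,e^2 .$$
Its degree is $11$, in agreement with Theorem 3.

**The Galois group.** Modulo $5$, the cubic $f$ is irreducible and coprime to $(\nu^2-1)(\nu^2+4\nu+1)e$. Take a $5$-adic root of $p$ that reduces to a root of $f$. At this root, $f$ has valuation $2/3$. The root therefore generates an extension of $\mathbb Q_5$ whose residue degree and ramification index are both divisible by $3$. So $p$ has an irreducible factor of degree $9$ over $\mathbb Q_5$.

Modulo $3$,
$$-p\equiv\nu^{11}+\nu^{10}+\nu^9+\nu^6+\nu^5-\nu^2+\nu-1 .$$
This has no root in $\mathbb F_3$. Its remainders modulo $\nu^2+1$ and $\nu^4+1$ are $2\nu-2$ and $(\nu-1)(\nu^2+1)$, so it has no root in $\mathbb F_9$. Thus $p$ has no rational factor of degree one or two, and it is irreducible over $\mathbb Q$.

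The order of its Galois group is divisible by $9$. By Galois's theorem on equations of prime degree, a solvable transitive group on $11$ points has order dividing $110$. Hence $\nu$, which is a rational function of $P_1$, is not expressible by radicals. ∎

## VII. Concluding Remarks

For $n\ge2$ and almost all covariances, the recursion of [1] cannot be improved to a finite formula in radicals and matrix decompositions of order below $\mu_n$. The Bures–Wasserstein cost has the same threshold. Any positive definite reweighting of the Hilbert–Schmidt cost leaves a threshold above $2^n$.

Restrictions on the data and on the cost are both needed. If $C$ commutes with $G-\Sigma_d$, the Hilbert–Schmidt equation splits into scalar cubics. For the Kullback–Leibler cost $\phi=\beta\left(\operatorname{tr}(\Sigma_d^{-1}\Sigma_1)-\log\det\Sigma_1\right)$ with $\beta>0$, put $W:=G+\beta\Sigma_d^{-1}$ and $T:=W^{1/2}\Sigma_1W^{1/2}$. Then (5) becomes
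$$T+\beta(\beta+1)T^{-1}=(2\beta+1)I+W^{-1/2}CW^{-1/2},$$
which square roots solve, in line with [5].

Our results concern exact solution, and give no lower bound on the cost of approximation. We have not determined the constant in the exponent of $\mu_n$. We also do not know whether every positive definite quadratic cost has degree $2^{\Omega(n^2)}$.

## Appendix: An Auxiliary Lemma

**Lemma 3.** *Four generic bilinear forms on $\mathbb C^{3p}\times\mathbb C^{3p}$ vanish simultaneously on $V\times V'$ for at least $2^{p^2/2}$ pairs of $p$-dimensional subspaces. These zeros are transverse, and each such $V$ and $V'$ is the range of a symmetric idempotent.*

*Proof.* The forms define a generic section of a globally generated bundle of rank $4p^2$ on $\mathrm{Gr}(p,3p)^2$, which has dimension $4p^2$. Its zeros are transverse. They avoid the hypersurface where the Euclidean bilinear form degenerates on $V$ or $V'$, and this gives the idempotents.

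In terms of Chern roots, the number of zeros is $m=\int\prod_{i,j}(x_i+y_j)^4$. By the integration formula in [20], integration over $\mathrm{Gr}(p,3p)$ multiplies by $\prod_{i\ne j}(x_i-x_j)/p!$ and extracts the coefficient of $\prod x_i^{3p-1}$. Write this coefficient as an integral over the unit torus and apply Weyl's integration formula. We get
$$m=\mathbb E|f|^2,\qquad f:=\prod_{i,j=1}^p(1+x_iy_j)^2,$$
where $x$ and $y$ are now the spectra of two independent Haar unitary matrices.

Expand $f=\sum a_{\lambda\lambda'}s_\lambda(x)s_{\lambda'}(y)$ in Schur polynomials. All parts of $\lambda$ and $\lambda'$ are at most $2p$. By orthonormality, $m=\sum a_{\lambda\lambda'}^2$. Evaluating at $x=y=\mathbf 1$ and applying the Cauchy–Schwarz inequality gives
$$16^{p^2}\le m\,b^2,\qquad b:=\sum_{\lambda_1\le2p}s_\lambda(\mathbf 1)^2 .$$

The number $b$ counts the plane partitions in a $p\times p\times2p$ box, as one sees by cutting along the diagonal. MacMahon's formula [21, Sec. 7.21] and Jensen's inequality on each grid cell give
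$$\log b=\sum_{i,j=1}^p\log\Big(1+\frac{2p}{i+j-1}\Big)\le p^2\int_0^1\!\!\int_0^1\log\Big(1+\frac2{x+y}\Big)\mathrm dx\,\mathrm dy=p^2\log\frac{2^{16}}{3^9}.$$
Therefore $m\ge(3^9/2^{14})^{2p^2}\ge1.44^{p^2}\ge2^{p^2/2}$. ∎

## References

[1] T. Sial and A. Halder, "Fixed horizon linear quadratic covariance steering in continuous time with Hilbert-Schmidt terminal cost," arXiv:2510.21944, 2025.

[2] A. Halder and E. D. Wendel, "Finite horizon linear quadratic Gaussian density regulator with Wasserstein terminal cost," in *Proc. American Control Conference*, 2016, pp. 7249–7254.

[3] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution—Part III," *IEEE Trans. Automat. Control*, vol. 63, pp. 3112–3118, 2018.

[4] R. Bhatia, T. Jain, and Y. Lim, "On the Bures–Wasserstein distance between positive definite matrices," *Expo. Math.*, vol. 37, pp. 165–191, 2019.

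[5] H. Janati, B. Muzellec, G. Peyré, and M. Cuturi, "Entropic optimal transport between unbalanced Gaussian measures has a closed form," in *Proc. NeurIPS*, 2020.

[6] J. Yang and Y. Zhang, "Closed forms for Gaussian Kullback–Leibler unbalanced optimal transport without coupling entropy," arXiv:2605.02497, 2026.

[7] C. B. Cherian, Y. Isik, and A. Halder, "Linear exponential quadratic Gaussian covariance steering," arXiv:2609.12463, 2026.

[8] C. Bajaj, "The algebraic degree of geometric optimization problems," *Discrete Comput. Geom.*, vol. 3, 1988.

[9] J. Nie, K. Ranestad, and B. Sturmfels, "The algebraic degree of semidefinite programming," *Math. Program.*, vol. 122, 2010.

[10] T. Duff, "A Galois-theoretic complexity measure for solving systems of algebraic equations," arXiv:2503.17884, 2025.

[11] S. Yoshizawa, "Singularities of the Oja–Brockett flow," arXiv:2612.14647, 2026.

[12] J. Harris, "Galois groups of enumerative problems," *Duke Math. J.*, vol. 46, 1979.

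[13] F. Catanese, S. Hoşten, A. Khetan, and B. Sturmfels, "The maximum likelihood degree," *Amer. J. Math.*, vol. 128, 2006.

[14] J. Huh, "The maximum likelihood degree of a very affine variety," *Compos. Math.*, vol. 149, 2013.

[15] A. Parusiński and P. Pragacz, "Chern–Schwartz–MacPherson classes and the Euler characteristic of degeneracy loci and special divisors," *J. Amer. Math. Soc.*, vol. 8, 1995.

[16] S. Promtapan and R. Rimányi, "Characteristic classes of symmetric and skew-symmetric degeneracy loci," in *Facets of Algebraic Geometry*, vol. 2. Cambridge Univ. Press, 2022.

[17] S. L. Kleiman, "The transversality of a general translate," *Compos. Math.*, vol. 28, 1974.

[18] Y. Norimatsu, "Kodaira vanishing theorem and Chern classes for ∂-manifolds," *Proc. Japan Acad. Ser. A*, vol. 54, 1978.

[19] M. F. Atiyah and R. Bott, "The moment map and equivariant cohomology," *Topology*, vol. 23, 1984.

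[20] S. Martin, "Symplectic quotients by a nonabelian group and by its maximal torus," arXiv:math/0001002, 2000.

[21] R. P. Stanley, *Enumerative Combinatorics*, vol. 2. Cambridge Univ. Press, 1999.
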